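\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Size of Shallow Stochastic Networks for\\ Approximating Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic feedforward network with one hidden layer is one of the simplest neural models of a conditional distribution. With $d$ binary inputs and $s$ binary outputs, the number of hidden units needed for universal approximation was known to lie between the orders $2^{d+s}/(d+s)$ and $2^{d+s}$. We show that the correct order is $2^{d+s}/(d+1)$. The known constructions can therefore be made smaller by a factor of order $d$, while the parameter-counting bound is unattainable when $s$ is much larger than $d$. We find the exact value for $d=0$. As $d\to\infty$, we find the leading constant when $s=o(d)$ or the output layer is fixed, and we locate it within a factor of two in all other cases. For $s=O(d)$, we also determine the order of the size needed for total variation error $\varepsilon$, which is $2^{d+s}\min\{d,\log(1/\varepsilon)\}/d^2$.
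\end{abstract}

\noindent\textbf{Keywords:} Conditional distribution; Covering codes; Markov kernels; Stochastic neural networks; Universal approximation.

\section{Introduction}

Stochastic feedforward networks are a basic model for the distribution of a response $Y$ given a predictor $X$ \citep{neal1992,tang2013}. Their hidden units are random, so they can describe multimodality and dependence among the components of $Y$, which a deterministic network with independent output noise cannot. In this paper, we determine how large a network with one hidden layer must be in order to approximate every conditional distribution of $Y\in\{0,1\}^s$ given $X\in\{0,1\}^d$.

The size of universal stochastic networks has been studied for many architectures. These include deep belief networks \citep{sutskever2008,leroux2010,montufar2011}, restricted Boltzmann machines \citep{montufar2017} and conditional restricted Boltzmann machines \citep{crbm2015}. \citet{smirnov2026} recently treated exact representation by deep belief networks. These results rely on depth or on undirected connections, and they do not give the size of a directed network with a single hidden layer.

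That problem was taken up by \citet{montufar2015} and \citet{merkh2022}. Write $m_0(d,s)$ for the least number of hidden units of a universal approximator. For $s\ge2$, their bounds are
\begin{equation}\label{old}
\frac{2^d(2^s-1)-s}{d+s+1}\le m_0(d,s)\le 2^d(2^{s-1}-1).
\end{equation}
The first of these papers states the upper bound with $2^{d-1}$ in place of $2^d$, which does not change its order. They also considered an output layer that is fixed in advance, and showed that $2^{d-1}(2^s-1)$ hidden units then suffice. The lower bound in \eqref{old} compares the number of parameters with the dimension of the set of targets. The two sides differ by a factor of order $d+s$, and \citet{merkh2022} note that the precise threshold is unknown except in special cases. We are not aware of a later improvement of either side.

We show that neither side of \eqref{old} has the right order in general. First, $m_0(d,s)$ is within absolute constant factors of $2^{d+s}/(d+1)$, and $m_0(0,s)=2^{s-1}-1$. In particular, when $s$ is much larger than $d$, a universal network must have many more parameters than the dimension of the set it approximates. Second, as $d\to\infty$, the size is asymptotic to $2^d(2^s-1)/d$ if $s=o(d)$. With a fixed output layer, this formula holds for all $s$. Third, for $s=O(d)$, we determine the order of the size at every small accuracy $\varepsilon$. Finally, we obtain the corresponding order for real-valued predictors in general position.

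Our proofs use several earlier ideas. Reading the output from the first active hidden unit is the device of \citet{montufar2015}. \citet{baum1988} used hyperplanes through $d$ data points to memorize deterministic labels. Partitions of the cube into Hamming spheres go back to \citet{lupanov1958}, and related star-shaped sets were used for Boltzmann machines by \citet{crbm2015}. Distributions supported on strings of even weight were used by \citet{montufar2013} to bound the number of components in a mixture of products. Applied directly, that argument gives only $m_0\ge s-1$. We combine it with a dimension count in which the output weights play no part. The finite-accuracy construction adapts an argument of \citet{odlyzko1988} and combines it with the decomposition of a graph into complete bipartite subgraphs \citep{kst1954,chung1983}.

Section \ref{method} defines the model and describes the construction. Section \ref{analysis} states the size bounds. Section \ref{implementation} gives explicit weights and evaluates the bounds in a few cases, and Section \ref{discussion} lists what remains open. All proofs are in the appendices.

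\section{Method}\label{method}

We begin by writing the network as a deterministic function of the predictor and an independent noise vector. We then describe a sampler in which one hidden unit serves many values of the predictor. Throughout, $\log$ has base 2, $\dist$ is the Hamming distance, and $\sigma(t)=1/(1+e^{-t})$.

\subsection{Stochastic networks as conditional generators}

Let $\cX\subset\R^d$ be finite. Our main case is $\cX=\{0,1\}^d$, which is a single point when $d=0$. A kernel $K$ assigns a distribution $K(x,\cdot)$ on $\{0,1\}^s$ to each $x\in\cX$. The kernels form a polytope of dimension $|\cX|(2^s-1)$.

A network with $m$ hidden units is given by affine functions $a_1,\dots,a_m$ on $\R^d$ and $b_1,\dots,b_s$ on $\R^m$. Its parameter $\theta$ has
\[
P=m(d+1)+s(m+1)
\]
components. The activation probabilities are $\alpha_l=\sigma\circ a_l$ and $\beta_i=\sigma\circ b_i$, and the network represents the kernel
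\begin{equation}\label{kernel}
K_\theta(x,y)=\sum_{h\in\{0,1\}^m}\ \prod_{l=1}^m\alpha_l(x)^{h_l}\{1-\alpha_l(x)\}^{1-h_l}\prod_{i=1}^s\beta_i(h)^{y_i}\{1-\beta_i(h)\}^{1-y_i}.
\end{equation}
For $\varepsilon\ge0$, define
\[
m_\varepsilon(\cX,s)=\min\Big\{m:\ \sup_K\inf_\theta\max_{x\in\cX}\TV\big(K_\theta(x,\cdot),K(x,\cdot)\big)\le\varepsilon\Big\},
\]
where $\TV$ is the total variation distance. We write $m_\varepsilon(d,s)$ when $\cX=\{0,1\}^d$. The case $\varepsilon=0$ is universal approximation.

Let $\eta\in\R^{m+s}$ have independent standard logistic components. Define $G_\theta(\eta,x)=y$ by
\begin{equation}\label{generator}
h_l=\one\{a_l(x)+\eta_l>0\},\qquad y_i=\one\{b_i(h)+\eta_{m+i}>0\}.
\end{equation}
Then $G_\theta(\eta,x)\sim K_\theta(x,\cdot)$. This is an explicit form of noise outsourcing \citep{kallenberg2002}. As in \citet{zhou2021} and \citet{liu2021}, conditional generators can be compared through the joint laws of $(X,G_\theta(\eta,X))$. If $X$ is uniform on $\cX$ and independent of $\eta$, the coupling inequality gives
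\begin{equation}\label{coupling}
\E\,\TV\big(K_\theta(X,\cdot),K_{\theta'}(X,\cdot)\big)\le\Pb\{G_\theta(\eta,X)\ne G_{\theta'}(\eta,X)\}.
\end{equation}

\subsection{A sampler based on flat sets}

Put $M=2^s$ and list the outputs as $y^1,\dots,y^M$. Let $p_1,\dots,p_{M-1}$ be functions from $\cX$ to $[0,1]$. Given $x$, draw independent $S_j\sim\mathrm{Bernoulli}(p_j(x))$, set $S_M=1$, and return $y^J$, where $J=\min\{j:S_j=1\}$. Call the resulting kernel $\Phi(p)$. Every kernel $K$ equals $\Phi(p)$ for its hazard functions
\begin{equation}\label{hazard}
p_j(x)=\frac{K(x,y^j)}{t_j(x)},\qquad t_j(x)=\sum_{l\ge j}K(x,y^l),
\end{equation}
with the convention $0/0=0$.

We call a nonempty set $F\subseteq\cX$ \emph{flat} if $\aff(F)\cap\cX=F$, where $\aff$ denotes the affine hull. Equivalently, $F$ is the zero set in $\cX$ of an affine function. Indeed, suppose $F$ is flat. Among the affine functions that vanish on $F$, those that also vanish at a given $x\in\cX\setminus F$ form a proper subspace, and finitely many proper subspaces cannot cover a real vector space. Singletons are flat. A product of flat subsets of two cubes is flat in the product cube.

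A \emph{coin} is a pair $(g,q)$, where $g$ is affine with zero set $F$ in $\cX$, the function $q:\cX\to[0,1]$ vanishes off $F$, and either $F$ is affinely independent or $q$ is constant on $F$. The \emph{mask} of the coin is the threshold function $\one\{g>0\}$. With large weights, a hidden unit can fire with probability $q(x)$ on $F$ and agree with the mask off $F$. Subtracting the mask leaves a $\mathrm{Bernoulli}(q(x))$ variable, and the output layer can carry out this subtraction.

\begin{lemma}\label{sampler}
For each $j<M$, let $\cC_j$ be a finite family of coins such that $\sum_{(g,q)\in\cC_j}q=p_j$, with at most one nonzero term at each $x$. Let $\tau_1,\dots,\tau_r$ be threshold functions on $\cX$. Suppose that, for each $j$, the sum of the masks in $\cC_j$ equals the sum of a subfamily of the $\tau$'s. Then $\Phi(p)$ is a limit of networks with $r+\sum_j|\cC_j|$ hidden units.
\end{lemma}

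The size of the network is thus governed by the number of flat sets we use. For universal approximation we take affinely independent sets with about $d$ points. For finite accuracy we take sets with up to order $d^2$ points, on each of which a rounded hazard function is constant.

\section{Non-asymptotic size analysis}\label{analysis}

Let $N=2^d(2^s-1)$ be the dimension of the set of kernels on $\{0,1\}^d$. The letters $c$ and $C$ in the bounds denote positive absolute constants. No restriction is placed on the weights.

\subsection{Size bounds for universal approximation}

\begin{theorem}\label{thm1}
For all $d\ge0$ and $s\ge1$,
\begin{equation}\label{lower}
m_0(d,s)\ge\max\Big\{\frac{2^d(2^{s-1}-1)}{d+1},\ \frac{N-s}{d+s+1}\Big\}.
\end{equation}
Moreover, $m_0(0,s)=2^{s-1}-1$, and for every $(d,s)\ne(0,1)$,
\begin{equation}\label{order}
\frac14\cdot\frac{2^{d+s}}{d+1}\le m_0(d,s)\le 2\cdot\frac{2^{d+s}}{d+1}.
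\end{equation}
\end{theorem}

The first term in \eqref{lower} is the new lower bound. For $s\ge2$, it forces $P\ge N(d+s+1)/\{3(d+1)\}$. Its proof uses only the conditional independence of the outputs given the hidden layer. It therefore remains true if the $b_i$ are replaced by arbitrary functions, such as deep deterministic decoders.

The constants improve when the number of inputs is large.

\begin{theorem}\label{thm2}
As $d\to\infty$, uniformly in $s\ge1$,
\begin{equation}\label{asymp}
(1-o(1))\max\Big\{\frac12,\frac{d}{d+s}\Big\}\frac Nd\le m_0(d,s)\le(1+o(1))\frac Nd.
\end{equation}
In particular, $m_0(d,s)\sim N/d$ when $s=o(d)$.
\end{theorem}

Let $m_{\rm fix}(d,s)$ be the least $m$ for which one output layer, possibly a limit of sigmoid layers, gives universal approximation as the hidden layer varies.

\begin{corollary}\label{cor}
(a) As $d\to\infty$, we have $m_{\rm fix}(d,s)=(1+o(1))N/d$ uniformly in $s$.

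(b) For $d\ge1$, the upper bounds in \eqref{order} and \eqref{asymp} also suffice to represent every strictly positive kernel exactly, with finite weights.
\end{corollary}

\subsection{Reducing the size at a prescribed accuracy}

Fewer units are needed when a positive error is allowed.

\begin{theorem}\label{thm3}
Let $d,s\ge1$ and $0<\varepsilon\le1/32$, and put $\lambda=\log(1/\varepsilon)$. Then
\[
c\,\frac{2^{d+s}\lambda}{(d+s)(d+s+\lambda)}\le m_\varepsilon(d,s)\le C\,\frac{2^{d+s}\min\{d,\lambda\}}{d^2}.
\]
Hence, if $s\le Ad$, then $m_\varepsilon(d,s)$ has order $2^{d+s}\min\{d,\lambda\}/d^2$, with constants depending only on $A$.
\end{theorem}

There are two regimes when $s=O(d)$. For $\lambda\le d$, each hidden unit stores on the order of $d^2$ bits of the target, and the size grows linearly in $\lambda$. For $\lambda\ge d$, the size already has the order needed for universal approximation. The lower bound also holds for the error averaged over $x$.

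\subsection{Real-valued predictors}

The same arguments apply to finite sets of real-valued predictors under the following condition.

\begin{assumption}\label{gp}
The set $\cX\subset\R^d$ has $n>d\ge1$ points, and any $d+1$ of them are affinely independent.
\end{assumption}

\begin{theorem}\label{thm4}
Under Assumption \ref{gp},
\[
\max\Big\{\frac{n(2^{s-1}-1)}{d+1},\ \frac{n(2^s-1)-s}{d+s+1}\Big\}\le m_0(\cX,s)\le2^s\lceil n/d\rceil.
\]
\end{theorem}

Assumption \ref{gp} holds almost surely for a sample from a density. Storing $n$ arbitrary conditional distributions thus takes on the order of $n2^s/d$ hidden units. This is a stochastic counterpart of the bound $\lceil n/d\rceil$ of \citet{baum1988} for binary labels.

\section{Implementation}\label{implementation}

We give the weights behind the upper bounds in Theorems \ref{thm1} and \ref{thm2} for a strictly positive target with hazard functions $p_j$. Choose $1\le k\le d$ and write $x=(u,v)\in\{0,1\}^k\times\{0,1\}^{d-k}$. Choose a \emph{total dominating set} $\Gamma\subseteq\{0,1\}^k$, meaning that every $u$ has a neighbor $z(u)\in\Gamma$ at distance exactly one. Let $z^{(i)}$ denote $z$ with its $i$th bit flipped. For $z\in\Gamma$ and $w\in\{0,1\}^{d-k}$, put
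\begin{equation}\label{gate}
g_{z,w}(u,v)=1-\dist(u,z)-2\dist(v,w).
\end{equation}
This function and the functions $|u_i-z_i|$ are affine on the cube. Let $T$ be large.

\begin{itemize}
\item[(a)] For each $z,w$ and $j<M$, include a hidden unit $h_{z,w,j}$ with input
\[
T^2g_{z,w}(u,v)+\sum_{i=1}^k\gamma_i|u_i-z_i|,\qquad
\gamma_i=\begin{cases}\sigma^{-1}\big(p_j(z^{(i)},w)\big),&z(z^{(i)})=z,\\-T,&\text{otherwise.}\end{cases}
\]
\item[(b)] For each $z\in\Gamma$, include a hidden unit $r_z$ with input $T\{1-2\dist(u,z)\}$.
\item[(c)] Put $S_j=\sum_{z,w}h_{z,w,j}-\sum_zr_z$ for $j<M$, and $S_M=1$. The input to the $i$th output unit is $T$ times
\begin{equation}\label{readout}
\sum_{j=1}^M2^{M-j}(2y_i^j-1)S_j.
\end{equation}
\end{itemize}
Only step (a) depends on the target. The number of hidden units is
\begin{equation}\label{count}
|\Gamma|\,\{2^{d-k}(2^s-1)+1\}.
\end{equation}
Table \ref{tab} evaluates the bounds. For $d\ge1$, it uses $k=d$ and the set $\Gamma$ of size $2^k/k$ from the proof of Theorem \ref{thm1}.

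\begin{table}[ht]
\centering
\begin{tabular}{crrrr}\toprule
$(d,s)$&Lower in \eqref{old}&Our lower&Our upper&Upper in \eqref{old}\\\midrule
$(0,10)$&93&511&511&511\\
$(4,12)$&3,854&6,551&16,384&32,752\\
$(8,8)$&3,840&3,840&8,192&32,512\\
$(16,4)$&46,812&46,812&65,536&458,752\\\bottomrule
\end{tabular}
\caption{Bounds on $m_0(d,s)$.}\label{tab}
\end{table}

\section{Discussion}\label{discussion}

We have determined the order of the smallest universal stochastic network with one hidden layer, for all numbers of inputs and outputs. The output weights can lower the required number of hidden units by at most a constant factor, even when they make up nearly all of the parameters.

Two finer questions remain open. When the output layer is free and $s$ is at least proportional to $d$, the bounds in \eqref{asymp} differ by a factor of up to two. When $s/d\to\infty$ and $\varepsilon$ is fixed, the bounds in Theorem \ref{thm3} do not match. Our results concern representation only. The weights in \eqref{readout} are very large, and it would be useful to know the size needed with bounded weights.

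\begin{appendices}

\section{An outline of the size analysis}

The lower bounds for universal approximation are dimension counts. If the target is supported on strings of even weight, every hidden state that occurs must produce a deterministic output. Only finitely many output layers are then relevant, so the hidden layer has to supply all the dimensions. The lower bound at positive accuracy counts the behaviors of the generator \eqref{generator} on a finite sample of $(X,\eta)$.

The upper bounds rest on Lemma \ref{sampler}. Hamming spheres are flat and affinely independent, and they cover the cube with little overlap. At positive accuracy, we round the hazard functions and split their level sets into large flat sets. The main step is Lemma \ref{large}, which finds a large flat product set inside any sufficiently dense subset of the cube.

\section{Supporting lemmas and proofs}

\subsection{Limits of networks}

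For a finite set $Z\subset\R^k$, let $\cA(Z)$ be the closure in $[0,1]^Z$ of $\{\sigma\circ a:a\text{ affine}\}$.

\begin{lemma}\label{closure}
The set $\cA(Z)$ is covered by the images of finitely many smooth maps $\R^{k+1}\to[0,1]^Z$. The limits of networks with $m$ hidden units are exactly the kernels \eqref{kernel} with $\alpha_l\in\cA(\cX)$ and $\beta_i\in\cA(\{0,1\}^m)$.
\end{lemma}

\begin{proof}
Suppose $\sigma\circ a_n\to\alpha$, and let $F=\{z:0<\alpha(z)<1\}$. Then $a_n$ converges on $F$. The restrictions of affine functions to $F$ form a closed linear space, so $\alpha=\sigma\circ a$ on $F$ for some affine $a$. There are finitely many choices of $F$ and of the binary values of $\alpha$ off $F$. For each choice, $\alpha$ is a smooth function of the $k+1$ coefficients of $a$.

For the second claim, \eqref{kernel} is a polynomial in the activation probabilities. Different units have separate parameters, and the sets $\cA(\cdot)$ are compact.
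\end{proof}

\begin{proof}[Proof of Lemma \ref{sampler}]
A threshold function $\one\{g>0\}$ on a finite set is the limit of $\sigma(T(g-\gamma))$ as $T\to\infty$, for small $\gamma>0$. Let $(g,q)$ be a coin with zero set $F$. In both cases of the definition, there are affine $a_n$ with $\sigma\circ a_n\to q$ on $F$. If $T_n$ grows fast enough, then $\sigma(a_n+T_ng)\to q+\one\{g>0\}$ on $\cX$. By Lemma \ref{closure}, we may use one hidden unit with this activation probability for each coin, and one deterministic unit for each $\tau$.

Given $x$, the coin units minus their masks are independent $\mathrm{Bernoulli}(q(x))$ variables. Let $S_j$ be their sum over $\cC_j$. By the assumption on the masks, $S_j$ is a linear function of the hidden state with integer coefficients. At most one term has a positive success probability, so the $S_j$ are independent $\mathrm{Bernoulli}(p_j(x))$ variables. Put $S_M=1$, and let output $i$ be the indicator that \eqref{readout} is positive. If $J$ is the first index with $S_J=1$, then $2^{M-J}>\sum_{j>J}2^{M-j}$ shows that the output is $y^J$.
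\end{proof}

\subsection{Dimension bounds}

\begin{lemma}\label{dimension}
Let $\cX\subset\R^d$ have $n$ points. If $m$ hidden units give universal approximation, then
\[
P\ge n(2^s-1)\qquad\text{and}\qquad m(d+1)\ge n(2^{s-1}-1).
\]
If they do so with a fixed output layer, then $m(d+1)\ge n(2^s-1)$.
\end{lemma}

\begin{proof}
A smooth image of $\R^k$ has Lebesgue measure zero in an affine space of dimension greater than $k$. By Lemma \ref{closure}, the limits of networks are covered by finitely many smooth images of $\R^P$ in the polytope of kernels. With a fixed output layer, $\R^P$ can be replaced by $\R^{m(d+1)}$. This proves the first and last inequalities.

Let $\mathcal E$ be the set of strings of even weight in $\{0,1\}^s$. The kernels supported on $\mathcal E$ form a polytope $\Delta_{\mathcal E}$ of dimension $n(2^{s-1}-1)$. By universality and Lemma \ref{closure}, each $K\in\Delta_{\mathcal E}$ can be written as
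\[
K(x,\cdot)=\sum_h\pi_x^\alpha(h)\,Q_h.
\]
Here $\pi_x^\alpha$ is the product law with means $\alpha_l(x)$, each $\alpha_l$ lies in $\cA(\cX)$, and each $Q_h$ is a product law on $\{0,1\}^s$.

Suppose $\pi_x^\alpha(h)>0$ for some $x$. Then $Q_h$ is supported on $\mathcal E$. The support of a product law is a subcube, and $\mathcal E$ contains no two adjacent strings, so $Q_h$ is a point mass. Hence there is a map $\varphi:\{0,1\}^m\to\mathcal E$ such that
\[
K(x,y)=\sum_{h:\,\varphi(h)=y}\pi_x^\alpha(h)\qquad\text{for all }x,y.
\]
For each $\varphi$, the right side is a polynomial map from the hidden activation probabilities into $\Delta_{\mathcal E}$. There are finitely many maps $\varphi$. By Lemma \ref{closure}, $\Delta_{\mathcal E}$ is therefore covered by finitely many smooth images of $\R^{m(d+1)}$, which proves the remaining inequality.
\end{proof}

\subsection{The sphere construction}

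\begin{lemma}\label{sphere}
Let $1\le k\le d$, and let $\Gamma\subseteq\{0,1\}^k$ be a total dominating set. Then $m_0(d,s)\le m_{\rm fix}(d,s)$, and both are at most \eqref{count}. Every strictly positive kernel is represented exactly by a network of size \eqref{count}.
\end{lemma}

\begin{proof}
The zero set of $g_{z,w}$ is $\{(z^{(i)},w):1\le i\le k\}$. It is affinely independent, because the vectors $z^{(i)}-z$ are signed coordinate vectors. The function $g_{z,w}$ is positive only at $(z,w)$. Put
\[
q_{z,w,j}(u,v)=p_j(u,v)\one\{z(u)=z,\ v=w\}.
\]
For each $j$, the pairs $(g_{z,w},q_{z,w,j})$ are coins. Their probabilities have disjoint supports and sum to $p_j$. Their masks sum to $\sum_{z\in\Gamma}\one\{u=z\}$. Lemma \ref{sampler} applies with $r=|\Gamma|$, and its output layer does not depend on $p$. This proves the first claim.

Let $K_T(p)$ be the kernel of the network in Section \ref{implementation}, for $p\in(0,1)^N$. It is strictly positive and continuous in $p$. As $T\to\infty$, its activation probabilities converge to those just described, uniformly for $p$ in compact sets. Here we use that $g_{z,w}$ is integer-valued, that $\gamma_i=O(T)$, and that \eqref{readout} is an odd integer for every hidden state. Thus $K_T(p)\to\Phi(p)$ uniformly on compact sets.

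Let $H$ be the hazard map \eqref{hazard}. It is a homeomorphism from the strictly positive kernels onto $(0,1)^N$, with inverse $\Phi$. Given a strictly positive $K$, let $B\subset(0,1)^N$ be a closed ball centered at $H(K)$. For large $T$, the continuous map $p\mapsto H(K)+p-H(K_T(p))$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $K_T(p)=K$.
\end{proof}

We also need the following result of \citet{kp1988}.

\begin{lemma}\label{kp}
Let $\kappa_n$ be the least size of a set in $\{0,1\}^n$ that is within distance one of every point. Then $\kappa_n(n+1)/2^n\to1$ as $n\to\infty$.
\end{lemma}

\subsection{Large flat sets}

The density of $B\subseteq\{0,1\}^k$ is $|B|/2^k$. The next lemma adapts the argument of \citet{odlyzko1988} to sampling from a dense set.

\begin{lemma}\label{random}
For all sufficiently large $k$, the following holds. Let $B\subseteq\{0,1\}^k$ have density at least $2^{-k/10}$, and let $1\le t\le k/50$. With probability at least $1-2^{-k/50}$, independent uniform points $x_1,\dots,x_t$ of $B$ are distinct and form a flat subset of $\{0,1\}^k$.
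\end{lemma}

\begin{proof}
Two of the points coincide with probability at most $t^22^{-0.9k}$. Suppose their affine hull contains a further point $z$ of the cube. Choose a minimal $J\subseteq\{1,\dots,t\}$ with $z\in\aff\{x_a:a\in J\}$. Then $|J|\ge2$, these points are affinely independent, and all the coefficients in the affine combination $z=\sum_{a\in J}\mu_ax_a$ are nonzero. There is a set $I$ of $t$ coordinates on which the points remain affinely independent. The coefficients are determined by $z|_I$ and the restrictions $x_a|_I$.

There are at most $4^t\binom kt$ choices of $(J,I,z|_I)$. Fix one, and fix distinct $a,b\in J$. Condition on all the points other than $x_a$ and $x_b$. The probability of an event concerning $(x_a,x_b)$ is at most $2^{k/5}$ times its probability when these two points are independent and uniform on the whole cube. Under the latter law, condition also on $x_a|_I$ and $x_b|_I$. The event is now either impossible or has fixed coefficients $\mu$.

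Each coordinate $i\notin I$ must satisfy
\[
\mu_ax_{a,i}+\mu_bx_{b,i}+\zeta_i\in\{0,1\}
\]
for a fixed number $\zeta_i$. This cannot hold for all four values of $(x_{a,i},x_{b,i})$. Indeed, if $\zeta_i$, $\zeta_i+\mu_a$ and $\zeta_i+\mu_b$ lie in $\{0,1\}$, then $\mu_a=\mu_b=\pm1$, and so $\zeta_i+\mu_a+\mu_b\notin\{0,1\}$. The coordinates are independent. Hence a further point exists with probability at most
\[
4^t\binom kt2^{k/5}(3/4)^{k-t}\le2^{(0.04+0.142+0.2-0.406)k}=2^{-0.024k},
\]
where we used the binary entropy bound $\binom kt\le2^{0.142k}$. The two failure probabilities sum to at most $2^{-k/50}$ for large $k$.
\end{proof}

\begin{lemma}\label{large}
There is an absolute constant $d_0$ such that, for $d\ge d_0$, every $E\subseteq\{0,1\}^d$ of density $\rho\ge2^{-d/400}$ contains a flat set with at least $cd^2/\log(2/\rho)$ points.
\end{lemma}

\begin{proof}
Put $k_1=\lfloor d/2\rfloor$ and $k_2=\lceil d/2\rceil$, and write $x=(u,v)\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}$. Let
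\[
r=\Big\lfloor\frac{d}{200\log(2/\rho)}\Big\rfloor.
\]
For large $d$, we have $1\le r\le k_1/50$ and $r\ge d/\{400\log(2/\rho)\}$. Draw $u_1,\dots,u_r$ independently and uniformly from $\{0,1\}^{k_1}$, and let
\[
B=\{v:(u_a,v)\in E\text{ for all }a\le r\}.
\]
Let $\rho_v$ be the density of $\{u:(u,v)\in E\}$. By Jensen's inequality, the expected density of $B$ is
\[
2^{-k_2}\sum_v\rho_v^r\ge\rho^r\ge2^{-d/200}.
\]
Apply Lemma \ref{random} to the whole cube $\{0,1\}^{k_1}$. For some outcome, $U=\{u_1,\dots,u_r\}$ is flat with $r$ points and $B$ has density at least $2^{-d/200}-2^{-k_1/50}$. For large $d$, this is at least $2^{-k_2/10}$. A second application of Lemma \ref{random} gives a flat $V\subseteq B$ with $\lfloor k_2/50\rfloor\ge d/200$ points. The set $U\times V\subseteq E$ is flat and has the required size.
\end{proof}

\begin{lemma}\label{partition}
For $d\ge d_0$, every $E\subseteq\{0,1\}^d$ of density $\rho>0$ can be partitioned into at most
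\[
C\,\frac{2^d\rho\log(2/\rho)}{d^2}+2^d\min\{\rho,2^{-d/400}\}
\]
flat sets.
\end{lemma}

\begin{proof}
Remove flat sets given by Lemma \ref{large} until the remaining density is below $2^{-d/400}$. Split what is left into singletons, whose number is bounded by the second term.

For $i\ge0$, consider the sets removed when the remaining density lies in $(2^{-i-1}\rho,2^{-i}\rho]$. They are disjoint, their total size is at most $2^{-i}|E|$, and each has at least $cd^2/\{\log(2/\rho)+i+1\}$ points. The total number of removed sets is therefore at most
\[
\sum_{i\ge0}\frac{2^{-i}|E|\{\log(2/\rho)+i+1\}}{cd^2}\le\frac{6|E|\log(2/\rho)}{cd^2}.\qedhere
\]
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm1}]
Inequality \eqref{lower} is Lemma \ref{dimension} with $n=2^d$. The lower bound in \eqref{order} follows from the first term of \eqref{lower} when $s\ge2$, and from the second term when $s=1$ and $d\ge2$. When $d=s=1$, the second term is positive, so $m_0\ge1$.

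For the upper bound, let $d\ge1$, and let $k=2^r$ be the largest power of two not exceeding $d$. Index the $k$ coordinates by the elements of $\mathbb F_2^r$, and put $\psi(u)=\sum_{i:u_i=1}i$. This map is linear over $\mathbb F_2$ and onto, so $\Gamma=\psi^{-1}(0)$ has $2^k/k$ elements. Flipping coordinate $\psi(u)$ of $u$ gives a point of $\Gamma$. Thus $\Gamma$ is a total dominating set. Lemma \ref{sphere} and $2k\ge d+1$ give
\[
m_0(d,s)\le\frac{2^{d+s}}k\le\frac{2^{d+s+1}}{d+1}.
\]

It remains to show that $m_0(0,s)\le2^{s-1}-1$. This is the upper bound in \eqref{old} at $d=0$, and we include the argument. The case $s=1$ needs no hidden unit. For $s\ge2$, it suffices to treat a strictly positive target. Put $M'=2^{s-1}$, and apply Lemma \ref{sampler} to the first $s-1$ outputs, using coins with $g=0$ and no masks. This gives hidden units $h_1,\dots,h_{M'-1}$. The index $J$ of the first active unit, with $J=M'$ if there is none, determines those $s-1$ outputs.

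Give the last output the input $w_0+\sum_jw_jh_j$. Choose $w_0$ to obtain the required value of $\Pb(Y_s=1\mid J=M')$. For $j=M'-1,\dots,1$ in turn,
\[
\Pb(Y_s=1\mid J=j)=\E\,\sigma\Big(w_0+w_j+\sum_{l>j}w_lh_l\Big)
\]
is continuous in $w_j$, with limits $0$ and $1$. We can therefore choose $w_j$ to obtain the required value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
If $s\le d$, the second term of \eqref{lower} is $(1-o(1))N/(d+s)$. If $s>d$, the first term is $(1-o(1))N/(2d)$. Both estimates are uniform in $s$, and they give the lower bound.

For the upper bound, let $k=d-\lceil\log d\rceil$. Take a set $\Gamma'\subseteq\{0,1\}^{k-1}$ of size $\kappa_{k-1}$ as in Lemma \ref{kp}, and put $\Gamma=\Gamma'\times\{0,1\}$. A point $(u',b)$ has the neighbor $(u',1-b)$ in $\Gamma$ if $u'\in\Gamma'$. Otherwise it has a neighbor $(z',b)$ with $z'\in\Gamma'$. So $\Gamma$ is a total dominating set of size $(1+o(1))2^k/k$. Since $2^{k-d}\le1/d$, the count \eqref{count} is at most
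\[
(1+o(1))\Big(1+\frac1d\Big)\frac Nk=(1+o(1))\frac Nd,
\]
uniformly in $s$. Lemma \ref{sphere} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $d\ge1$, both upper bounds were obtained from Lemma \ref{sphere}. That lemma also bounds $m_{\rm fix}$ and gives exact representation. Lemma \ref{dimension} gives $m_{\rm fix}\ge N/(d+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
\textbf{Upper bound.} If $d<d_0$ or $\lambda>d/3200$, the bound follows from \eqref{order}. Assume that $d\ge d_0$ and $\lambda\le d/3200$, and put $\delta=\varepsilon/2$. With $p_j$ and $t_j$ as in \eqref{hazard}, define, for $j<M$,
\[
\ell_j(x)=\lfloor Mp_j(x)/\delta\rfloor\,\one\{t_j(x)\ge\delta\},\qquad p_j'(x)=\delta\ell_j(x)/M.
\]

Fix $x$, and run the samplers $\Phi(p)$ and $\Phi(p')$ with the same uniform random variables. The indices with $t_j(x)\ge\delta$ form an initial segment. At each of them, the two Bernoulli variables differ with probability at most $\delta/M$. The sampler $\Phi(p)$ reaches an index with $t_j(x)<\delta$ with probability less than $\delta$. So the two laws are within $2\delta=\varepsilon$ in total variation. Moreover,
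\begin{equation}\label{levels}
\sum_{j<M}\ell_j(x)\le\frac M\delta\sum_{j<M}\frac{K(x,y^j)}\delta\le\frac M{\delta^2}.
\end{equation}

Let $\rho_{j\ell}$ be the density of $\{x:\ell_j(x)=\ell\}$. Partition each nonempty level set with $\ell\ge1$ by Lemma \ref{partition}. For each flat set, use one coin with constant probability $\delta\ell/M$ and one unit for its mask. By Lemma \ref{sampler}, $\Phi(p')$ is a limit of networks with at most
\[
C2^d\,\Sigma_1/d^2+2^{d+1}\Sigma_2
\]
hidden units, where
\[
\Sigma_1=\sum_{j<M}\sum_{\ell\ge0}\rho_{j\ell}\log\frac2{\rho_{j\ell}},\qquad
\Sigma_2=\sum_{j<M}\sum_{\ell\ge1}\min\{\rho_{j\ell},2^{-d/400}\}.
\]
Apply Gibbs' inequality with the probabilities $1/\{(\ell+1)(\ell+2)\}$, $\ell\ge0$, and then Jensen's inequality and \eqref{levels}. With $X$ uniform on the cube, this gives
\[
\Sigma_1\le\sum_{j<M}\big[1+2\,\E\log\{2+\ell_j(X)\}\big]\le M\{1+2\log(2+\delta^{-2})\}\le CM\lambda.
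\]
Split $\Sigma_2$ at $L=2^{d/800}$. By Markov's inequality, \eqref{levels} and $\delta^{-2}\le4\cdot2^{d/1600}$,
\[
\Sigma_2\le ML2^{-d/400}+\frac M{\delta^2L}\le5M2^{-d/1600}\le\frac{CM}{d^2}.
\]
The number of hidden units is thus at most $C2^{d+s}\lambda/d^2$.

\medskip\noindent
\textbf{Lower bound.} We apply the sampling argument of \citet{dudley1978} to the generators \eqref{generator}, and count patterns unit by unit as in \citet{baum1989}.

Put $D=2^{d+s-1}$. For $\omega\in[0,1]^D$, indexed by $(x,y')\in\{0,1\}^d\times\{0,1\}^{s-1}$, define
\[
K^\omega(x,(y',1))=2^{1-s}\omega_{x,y'},\qquad K^\omega(x,(y',0))=2^{1-s}(1-\omega_{x,y'}).
\]
The total variation distance between $K^\omega$ and $K^{\omega'}$, averaged over $x$, is $\|\omega-\omega'\|_1/D$. An $\ell_1$ ball of radius $4\varepsilon D$ has volume $(8\varepsilon D)^D/D!\le(8e\varepsilon)^D$. This is at most $\varepsilon^{D/10}$ because $\varepsilon\le1/32$. A maximal separated set therefore provides $R=\lceil\varepsilon^{-D/10}\rceil$ kernels whose average distances are all at least $4\varepsilon$.

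Let $m=m_\varepsilon(d,s)$, and approximate each of these kernels within $3\varepsilon/2$ by a network with $m$ hidden units. By \eqref{coupling}, any two of the $R$ generators disagree at $(\eta,X)$ with probability at least $\varepsilon$. Draw $n=\lceil2\ln R/\varepsilon\rceil$ independent copies of $(\eta,X)$. Since $\binom R2(1-\varepsilon)^n<1$, there is a sample on which the $R$ generators give distinct sequences of outputs.

Given $n$ affine functions on $\R^k$, the number of possible sets of positive ones is at most $\sum_{i\le k}\binom ni\le(n+1)^k$. This is the bound on the number of cells in a hyperplane arrangement, applied after subtracting a small positive constant from each function. On the fixed sample, each hidden unit thus has at most $(n+1)^{d+1}$ patterns. Given the hidden patterns, each output unit has at most $(n+1)^{m+1}$. Hence $R\le(n+1)^P$.

We have $\log R\ge D\lambda/10$ and $\log(n+1)\le C(d+s+\lambda)$. Also $m\ge1$, since a network without hidden units ignores $x$ and cannot be within $\varepsilon$ of two different point masses. It follows that $P\le4m(d+s)$, and so
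\[
m\ge c\,\frac{2^{d+s}\lambda}{(d+s)(d+s+\lambda)}.
\]
The last claim of the theorem follows from $\lambda/(d+\lambda)\ge\min\{d,\lambda\}/(2d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
The lower bound is Lemma \ref{dimension}. For the upper bound, split $\cX$ into $\lceil n/d\rceil$ groups of at most $d$ points. By Assumption \ref{gp}, each group is affinely independent and flat. For each group, fix one affine function $g$ with that zero set. For each $j<M$, use the coin with this $g$ and with $q=p_j$ on the group. These $M-1$ coins share one mask, so Lemma \ref{sampler} gives a universal approximator with $M\lceil n/d\rceil$ hidden units.
\end{proof}

\end{appendices}
\end{document}
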